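# REPETITIVE PLAY WITH UNKNOWN DISTRIBUTIONS: FAST RATES UNDER A MARGIN CONDITION, AND A STRONG LAW

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A statistician faces the same finite decision problem repeatedly. In game $k$ Nature selects a state $\theta_k$, the statistician sees an observation drawn from $P_{\theta_k}$ and acts, and the state is then disclosed. The distributions $P_\theta$ are unknown and the states obey no probability law. The regret is the expected amount by which the average loss $W_N$ exceeds $\phi(p_N)$, the Bayes risk at the empirical distribution of the first $N$ states.

Van Ryzin [17], extending Hannan [9], studied the rule that is Bayes against $p_{k-1}$ for estimated densities. For non-degenerate discrete distributions with summable square roots he obtained the rate $N^{-1/2}$, and he left strong convergence open. For a.e. continuous densities he proved convergence without a rate. Strong consistency of other procedures is known for games of known structure [10] and for very general observation processes [4]. The regret bounds for arbitrary responses in [3], [7], [18], and those for shifting state frequencies in [2], [19], are of order $N^{-1/2}$ at best in the present problem.

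Faster rates are known when the states are independent and identically distributed. With smoothness $\beta$ in dimension $q$ and margin exponent $\alpha$ [13], Audibert and Tsybakov [1] obtained

$$N^{-\beta(1+\alpha)/(2\beta+q)}, \tag{1.1}$$

which beats $N^{-1/2}$ when $\alpha\beta>q/2$. Reeve [15] has rates of this kind for a semi-supervised problem, with additional terms that are small when the state probabilities vary smoothly or little. We show that (1.1) can be attained for *every* sequence of states, provided the densities are Hölder and the margin condition holds at every prior.

Section 2 gives notation. Section 3 defines a strategy which accepts any density estimators and gives game $k$ the weight $k$. Section 4 bounds its regret by the familiar error bound for a plug-in rule in a single decision problem (Theorem 4.1).

Section 5 treats discrete distributions. Theorem 5.2 settles the question left open in [17]: under the assumptions made there, Van Ryzin's own rule satisfies $|W_N-\phi(p_N)|=O((N^{-1}\log\log N)^{1/2})$ almost surely, uniformly in the sequence of states.

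Section 6 concerns density estimation, and Section 7 contains the main result. For $\beta$-Hölder densities on $[0,1]^q$ satisfying the margin condition at every prior with exponent $0\le\alpha\le1$, the regret is at most a constant times (1.1), uniformly in the sequence of states (Theorem 7.1). If Nature may react to past observations, the same bound holds when $\alpha\beta<q$, and otherwise holds up to a logarithmic factor. For two states with zero-one loss and large enough class constants, no strategy improves on (1.1) when $\alpha\beta\le q$ or $\alpha=1$ (Theorem 7.2). Section 8 shows that the rule with equal weights does not satisfy Theorem 4.1. Unlike the bounds in [17], those for the new strategy are one-sided: it may do better than $\phi(p_N)$.

To our knowledge these are the first rates faster than $N^{-1/2}$ for arbitrary states and nonparametric unknown densities. The increasing weights create a negative term that absorbs estimation errors away from the decision boundary. The idea of absorbing corrupted feedback in a negative regret term appears, for strongly convex losses, in van der Hoeven, Zhivotovskiy and Cesa-Bianchi [16]. Linear weights are familiar in stochastic optimization [12], and our regularization is a variant of that of Orabona and Pál [14].

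**2. Preliminaries.** There are $m$ states and $n\ge2$ actions. Losses are normalized so that $0\le L(\theta,d)\le1$, and $L_\theta\in\mathbb R^n$ is row $\theta$ of $L$. The $P_\theta$ have densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$ on $\mathfrak X$. Let $\Delta$ be the simplex of randomized actions, whose vertices we identify with the actions. For a prior $\xi$ put

$$v_d(\xi,x)=\sum_\theta\xi_\theta f_\theta(x)L(\theta,d),\qquad \phi(\xi)=\int\min_d v_d(\xi,x)\,d\mu(x).$$

For $S\in\mathbb R^n$ let $\operatorname{gap}S=\max_d\min_{d'\ne d}(S_{d'}-S_d)$, the difference between the two smallest coordinates. Clearly

$$|\operatorname{gap}S-\operatorname{gap}S'|\le\max_{d,d'}|(S-S')_d-(S-S')_{d'}|. \tag{2.1}$$

Write $\Gamma(\xi,x)=\operatorname{gap}v(\xi,x)$, and note that $\Gamma\le\sum_\theta f_\theta$.

Take independent variables $Z_{\theta j}\sim P_\theta$, $j\ge1$. Let $j_k=\#\{\nu\le k:\theta_\nu=\theta_k\}$ and $X_k=Z_{\theta_kj_k}$. Nature is *oblivious* if the sequence of states is fixed, as in [17]. More generally, Nature is *reactive* if $\theta_k$ is a measurable function of $X_1,\dots,X_{k-1}$ and an independent random seed. In both cases $X_k$ has law $P_{\theta_k}$ given the past and $\theta_k$.

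A strategy chooses $t_k:\mathfrak X\to\Delta$ from the pairs $(\theta_\nu,X_\nu)$, $\nu<k$. Set

$$W_N=\frac1N\sum_{k\le N}\langle t_k(X_k),L_{\theta_k}\rangle,\qquad \overline W_N=\frac1N\sum_{k\le N}\int\langle t_k,L_{\theta_k}\rangle f_{\theta_k}\,d\mu .$$

Then $N(W_N-\overline W_N)$ is a martingale with increments bounded by one, and the regret is

$$\rho_N=\mathbf E\{W_N-\phi(p_N)\}=\mathbf E\{\overline W_N-\phi(p_N)\}.$$

When $\mu$ is a probability measure, the *margin condition* with exponent $0\le\alpha\le1$ is

$$\mu\{x:\Gamma(\xi,x)\le u\}\le Mu^\alpha\quad\text{for all priors }\xi\text{ and all }u>0. \tag{2.2}$$

It is no restriction when $\alpha=0$ and $M\ge1$. For two states and zero-one loss, $\Gamma=|f_1-\xi_2(f_1+f_2)|$. So (2.2) holds with $\alpha=1$ if $f_1+f_2$ is bounded away from zero and the law of $f_1/(f_1+f_2)$ under $\mu$ has a bounded density.

The letters $C,c$ denote positive constants which may change from line to line. They never depend on $N$ or on Nature's play.

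**3. A weighted sequential strategy.** Let $\hat f_{\theta j}(x)\ge0$ be any jointly measurable estimator of $f_\theta(x)$ based on $Z_{\theta1},\dots,Z_{\theta j}$. After game $k$ the statistician can compute, at any $x$,

$$a_k=\hat f_{\theta_kj_k}(x),\qquad S_k=\sum_{\nu\le k}\nu a_\nu L_{\theta_\nu},\qquad \sigma_k=\Big(\sum_{\nu\le k}a_\nu^2\Big)^{1/2},\qquad\lambda_k=k\sigma_k .$$

Put $S_0=0$, $\sigma_0=\lambda_0=0$, and define

$$F(S,\lambda)=\min_{t\in\Delta}\{\langle t,S\rangle-\tfrac12\lambda(1-\|t\|^2)\}, \tag{3.1}$$

where the norm is Euclidean. The strategy $\hat{\mathbf t}$ takes for $t_k(x)$ the minimizer in (3.1) at $(S_{k-1},\lambda_{k-1})$. This is the projection of $-S_{k-1}/\lambda_{k-1}$ on $\Delta$. If $\lambda_{k-1}=0$, then $S_{k-1}=0$ and we take the uniform distribution.

The analysis uses the weighted empirical distribution $\xi_k$, which for $k\ge2$ gives mass $2\nu/\{k(k-1)\}$ to $\theta_\nu$ for each $\nu<k$. The prior $\xi_1$ is arbitrary. The errors of estimation are measured by

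$$e_j(x)=\sum_\theta\{|\hat f_{\theta j}(x)-f_\theta(x)|+j^{-1/2}f_\theta(x)\},\qquad D_j=e_j+\frac1j\sum_{i\le j}e_i,$$

$$\Psi_j(\xi)=\int D_j(x)\,\mathbf 1\{\Gamma(\xi,x)<11D_j(x)\}\,d\mu(x). \tag{3.2}$$

The function $\Psi_j$ depends on the array $(Z_{\theta i})$ but not on Nature's play. It is lower semicontinuous in $\xi$, so its supremum is measurable. It counts an error of estimation only where that error could change the Bayes action, as in the usual analysis of plug-in rules [1].

**4. Basic lemmas and the general inequality.**

LEMMA 4.1. *Let $\lambda\ge0$, and let $t$ attain the minimum in (3.1).*

(a) *$F(S,\lambda)\le\min_dS_d$. If $\operatorname{gap}S>\lambda$, then equality holds and $t$ is the action minimizing $S_d$.*

(b) *If $b\in[0,A]^n$, $\lambda'\ge\lambda$ and $\lambda'>0$, then*

$$\langle t,b\rangle-\{F(S+b,\lambda')-F(S,\lambda)\}\le \frac{nA^2}{8\lambda'}+\frac32(\lambda'-\lambda).$$

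PROOF. (a) The inequality follows by evaluating (3.1) at the vertices. If $t'$ gives mass $1-s$ to the best action, then $\langle t',S\rangle\ge\min_dS_d+s\operatorname{gap}S$ and $\frac12(1-\|t'\|^2)\le s$. This gives the second assertion.

(b) Let $t'\in\Delta$ and $r=\|t'-t\|$, so that $r^2\le2$. By strong convexity, the objective in (3.1) at $t'$ is at least $F(S,\lambda)+\lambda r^2/2$. The coordinates of $t'-t$ sum to zero, so $\langle t'-t,b\rangle\ge-\sqrt nAr/2$. The objective for $(S+b,\lambda')$ at $t'$ is therefore at least

$$F(S,\lambda)+\langle t,b\rangle+\tfrac12\lambda r^2-\tfrac12\sqrt nAr-\tfrac12(\lambda'-\lambda).$$

Use $\lambda r^2/2\ge\lambda'r^2/2-(\lambda'-\lambda)$ and minimize over $r$. ∎

LEMMA 4.2. *Fix $x$ and an action $d^*$, and let $\eta_k=\max\{D_{j_k}(x),D_k(x)\}$. For every realization of the play, $\hat{\mathbf t}$ satisfies*

$$\sum_{k\le N}f_{\theta_k}(x)\{\langle t_k(x),L_{\theta_k}\rangle-L(\theta_k,d^*)\}\le(n+6)\sum_{k\le N}\eta_k\mathbf 1\{\Gamma(\xi_k,x)<11\eta_k\}. \tag{4.1}$$

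PROOF. Suppress $x$. Put $F_k=F(S_k,\lambda_k)$ and

$$\epsilon_k=|a_k-f_{\theta_k}|,\qquad U_k=S_{k,d^*}-F_k\ge0,\qquad\delta_k=ka_k\langle t_k,L_{\theta_k}\rangle-(F_k-F_{k-1}).$$

Then

$$ka_k\{\langle t_k,L_{\theta_k}\rangle-L(\theta_k,d^*)\}=\delta_k-(U_k-U_{k-1}).$$

Divide by $k$, sum by parts, and discard the term $-U_N/N$. Replacing $a_k$ by $f_{\theta_k}$ costs at most $\epsilon_k$, and costs nothing if $t_k=d^*$. Hence the left side of (4.1) is at most $\sum_{k\le N}y_k$, where

$$y_k=\frac{\delta_k}k+\epsilon_k\mathbf 1\{t_k\ne d^*\}-\frac{U_{k-1}}{k(k-1)}, \tag{4.2}$$

and the last term is absent for $k=1$. It suffices to prove (i) $y_k\le(n+6)\eta_k$, and (ii) $y_k\le0$ when $\Gamma(\xi_k,x)\ge11\eta_k>0$.

We first record that

$$\epsilon_k\le D_{j_k},\qquad\sum_{\nu\le k}\epsilon_\nu\le kD_k,\qquad\sigma_k\le\sqrt k\sum_\theta f_\theta+\sum_{\nu\le k}\epsilon_\nu\le\sum_{i\le k}e_i\le kD_k. \tag{4.3}$$

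These hold because the pairs $(\theta_\nu,j_\nu)$, $\nu\le k$, are distinct, $j_\nu\le k$, and $\sum_{i\le k}i^{-1/2}\ge\sqrt k$.

(i) If $\sigma_k=0$, then $\delta_k=0$ and (i) follows from (4.3). Otherwise

$$\lambda_k-\lambda_{k-1}=k(\sigma_k-\sigma_{k-1})+\sigma_{k-1}\le ka_k^2/\sigma_k+\sigma_k,$$

and Lemma 4.1(b) with $A=ka_k$ gives

$$\frac{\delta_k}k\le\Big(\frac n8+\frac32\Big)\frac{a_k^2}{\sigma_k}+\frac{3\sigma_k}{2k}.$$

Let $j=j_k$ and $\bar a=j^{-1}\sum_{i\le j}\hat f_{\theta_ki}$. The terms of this average occur among $a_1,\dots,a_k$, so $\sigma_k\ge\sqrt j\,\bar a$. Since also $\sigma_k\ge a_k$,

$$\frac{a_k^2}{\sigma_k}\le|a_k-\bar a|+\frac{a_k}{\sqrt j}\le2e_j+\frac1j\sum_{i\le j}e_i\le2D_j .$$

With (4.3) this yields $y_k\le(n/4+11/2)\eta_k$, which proves (i).

(ii) Here $k\ge2$, because $\Gamma\le\sum_\theta f_\theta\le D_1$. Put $T=k(k-1)/2$, so that $Tv(\xi_k,x)=\sum_{\nu<k}\nu f_{\theta_\nu}L_{\theta_\nu}$. By (2.1) and (4.3),

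$$\operatorname{gap}S_{k-1}\ge T\Gamma(\xi_k,x)-\sum_{\nu<k}\nu\epsilon_\nu\ge9T\eta_k .$$

On the other hand,

$$\lambda_k+ka_k\le2k\sigma_k\le2k^2\eta_k\le8T\eta_k .$$

Thus one action $\hat d$ minimizes both $S_{k-1}$ and $S_k$, with gaps exceeding $\lambda_{k-1}$ and $\lambda_k$ respectively. By Lemma 4.1(a), $t_k=\hat d$ and $\delta_k=0$. If $\hat d=d^*$, then $y_k\le0$ at once. If not, then $U_{k-1}\ge\operatorname{gap}S_{k-1}\ge k(k-1)\epsilon_k$, and again $y_k\le0$. ∎

THEOREM 4.1. *Let $c_*=(m+1)(n+6)$. For any densities and any estimators, $\hat{\mathbf t}$ satisfies*

$$\rho_N\le\frac{c_*}N\sum_{j\le N}\sup_\xi\mathbf E\Psi_j(\xi) \tag{4.4}$$

*against an oblivious Nature. Against a reactive Nature it satisfies, for every realization,*

$$\overline W_N-\phi(p_N)\le\frac{c_*}N\sum_{j\le N}\sup_\xi\Psi_j(\xi). \tag{4.5}$$

PROOF. In (4.1), let $d^*$ minimize $v_d(p_N,x)$, and integrate over $x$. Since $\eta_k$ equals $D_{j_k}$ or $D_k$,

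$$\overline W_N-\phi(p_N)\le\frac{n+6}N\sum_{k\le N}\{\Psi_{j_k}(\xi_k)+\Psi_k(\xi_k)\}.$$

Each integer occurs at most $m$ times among the $j_k$, which gives (4.5). For an oblivious Nature, $j_k$ and $\xi_k$ are not random. We may then take expectations first, which gives (4.4). ∎

COROLLARY 4.1.1. *Suppose the estimators are integrable and $\int|\hat f_{\theta j}-f_\theta|\,d\mu\to0$ a.s. for each $\theta$. Then for every $\delta>0$,*

$$\mathbf P\{W_N-\phi(p_N)>\delta\text{ for some }N\ge N_0\}\to0\quad\text{as }N_0\to\infty,$$

*uniformly over reactive Natures.*

PROOF. Since $\sup_\xi\Psi_j\le\int D_j\,d\mu\to0$ a.s., the right side of (4.5) tends to zero a.s., and it does not involve Nature. By Azuma's inequality, $\mathbf P\{W_N-\overline W_N>\delta/2\}\le e^{-N\delta^2/8}$, which is summable. ∎

**5. The discrete case.** Let $\mathfrak X$ be countable, let $\mu$ be counting measure, and let $\hat f_{\theta j}$ be the relative frequencies. Corollary 4.1.1 applies to every family, by the strong law and Scheffé's theorem. Put $Q=\sum_\theta\sum_x f_\theta(x)^{1/2}$.

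THEOREM 5.1. *If $Q<\infty$, then $\hat{\mathbf t}$ has $\rho_N\le12c_*QN^{-1/2}$ against every reactive Nature.*

PROOF. We have $\mathbf E|\hat f_{\theta j}(x)-f_\theta(x)|\le(f_\theta(x)/j)^{1/2}$ and $Q\ge m$. Hence $\mathbf E\int e_j\,d\mu\le2Qj^{-1/2}$ and $\mathbf E\int D_j\,d\mu\le6Qj^{-1/2}$. Apply (4.5). ∎

This recovers the upper bound of [17, Theorem 5.1] without non-degeneracy. The same order can be had by playing Hannan's strategy separately at each $x$, so we claim no novelty for it.

We turn to the rule $\mathbf t^*$ of [17]. With

$$H_k(x,d)=\sum_{\nu\le k}L(\theta_\nu,d)\mathbf 1\{X_\nu=x\},$$

this rule takes for $t_k(x)$ any distribution on the minimizers of $H_{k-1}(x,\cdot)$. The remark following [17, Theorem 5.2] leaves open whether $N^{1/2}(\log N)^{-1}\{W_N-\phi(p_N)\}\to0$ almost surely and uniformly. The next theorem gives more.

THEOREM 5.2. *Suppose $Q<\infty$ and no $P_\theta$ is a point mass. There is a constant $C$, depending only on $m$, $n$ and the $P_\theta$, such that for every fixed sequence of states and every $N_0\ge16$, the rule $\mathbf t^*$ satisfies*

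$$\mathbf P\Big\{|W_N-\phi(p_N)|>C\Big(\frac{\log\log N}N\Big)^{1/2}\text{ for some }N\ge N_0\Big\}\le\frac C{\log N_0}.$$

PROOF. Let $V_k=\sum_x\min_dH_k(x,d)$. Let $I_k$ be the indicator that, for some $d,d'$ with $z=L(\theta_k,d)-L(\theta_k,d')>0$,

$$-z\le H_{k-1}(X_k,d)-H_{k-1}(X_k,d')\le0. \tag{5.1}$$

If $d$ minimizes $H_{k-1}(X_k,\cdot)$ and $d'$ minimizes $H_k(X_k,\cdot)$, then

$$L(\theta_k,d')\le V_k-V_{k-1}\le L(\theta_k,d),$$

and the two ends are equal unless $I_k=1$. Consequently

$$0\le kW_k-V_k\le I_1+\dots+I_k. \tag{5.2}$$

We bound $\sum I_k$ first. Let $\mathfrak F_s$ be generated by $X_1,\dots,X_s$. Fix $k>s$, and let $i$ be the number of $\nu$ with $s<\nu<k$ and $\theta_\nu=\theta_k$. Condition on $X_k=x$ and on all earlier observations except these $i$. The difference in (5.1) is then a constant plus $z$ times a binomial variable with parameters $i$ and $p=f_{\theta_k}(x)$. At most two values of that variable satisfy (5.1), and each has probability at most $C\{(i+1)p(1-p)\}^{-1/2}$. Since $Q<\infty$ and $\max_{\theta,x}f_\theta(x)<1$, averaging over $x$ gives $\mathbf E[I_k\mid\mathfrak F_s]\le C(i+1)^{-1/2}$. For given $s$, each value of $i$ occurs for at most $m$ indices $k$. Hence

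$$\mathbf E[J\mid\mathfrak F_s]\le C_1\sqrt l,\qquad J=I_{s+1}+\dots+I_{s+l}, \tag{5.3}$$

for all $s\ge0$ and $l\ge1$.

We now use the argument of Khas'minskii [11]. Let $a=\lceil eC_1\sqrt l\rceil$. Apply (5.3) and Markov's inequality at the successive stopping times when the partial sums of $J$ reach $0,a,2a,\dots$. This gives $\mathbf P\{J\ge ia\mid\mathfrak F_s\}\le e^{-i}$, and therefore

$$\mathbf E[e^{J/2a}\mid\mathfrak F_s]\le\sum_{i\ge0}e^{(i+1)/2}e^{-i}<e^2 .$$

For an integer $1\le r\le N$, cover $\{1,\dots,N\}$ by $r$ consecutive blocks of length $l=\lceil N/r\rceil$. Successive conditioning gives

$$\mathbf P\{I_1+\dots+I_N\ge6ar\}\le e^{2r-3r}=e^{-r},\qquad 6ar\le C\sqrt{Nr}. \tag{5.4}$$

Next put $Y_{\theta j}=j\sum_x|\hat f_{\theta j}(x)-f_\theta(x)|$. For $k\le N$,

$$|V_k-k\phi(p_k)|\le\sum_\theta\max_{j\le N}Y_{\theta j}. \tag{5.5}$$

The sequence $Y_{\theta j}$ is a submartingale in $j$, and $\mathbf EY_{\theta N}\le Q\sqrt N$. Changing one observation changes $Y_{\theta N}$ by at most $2$. The bounded differences inequality [5] thus gives $\mathbf E\exp\{s(Y_{\theta N}-\mathbf EY_{\theta N})\}\le e^{Ns^2/2}$ for $s>0$. By Doob's inequality,

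$$\mathbf P\{\max_{j\le N}Y_{\theta j}\ge Q\sqrt N+\sqrt{2Nr}\}\le e^{-r}.$$

Together with (5.2), (5.4) and (5.5), this shows that $\max_{k\le N}k|W_k-\phi(p_k)|\le C\sqrt{Nr}$ outside an event of probability $(m+1)e^{-r}$. Take $N=2^i$ and $r=\lceil2\log i\rceil$, use the bound for $2^{i-1}<k\le2^i$, and sum over $i\ge\log_2N_0$. ∎

**6. Estimation in the continuous case.** For Lebesgue densities on $\mathbb R^q$, the kernel estimator whose kernel is a probability density is strongly consistent in $L_1$ whenever $h_j\to0$ and $jh_j^q\to\infty$ (Devroye [8]). So Corollary 4.1.1 holds for all such families. The continuity assumption and the condition $jh_j^{4q}\to\infty$ of [17, Theorem 7.1] are not needed for $\hat{\mathbf t}$.

For rates, let $\mathfrak X=[0,1]^q$ with Lebesgue measure $\mu$. Let $\beta>0$, and let $s$ be the largest integer smaller than $\beta$. A function belongs to $\Sigma(\beta,B)$ if its derivatives of orders $0,\dots,s$ are bounded by $B$ and those of order $s$ are Hölder with exponent $\beta-s$ and constant $B$. Put

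$$\gamma=\beta/(2\beta+q),\qquad h_j=1/\lceil j^{1/(2\beta+q)}\rceil .$$

Divide $\mathfrak X$ into cubes of side $h_j$. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $s$ on each cube. Its kernel $K_j(u,x)$ is symmetric, is bounded by $Ch_j^{-q}$, and vanishes unless $u$ and $x$ lie in the same cube. We use

$$\hat f_{\theta j}=\max(\tilde f_{\theta j},0),\qquad\tilde f_{\theta j}(x)=\frac1j\sum_{i\le j}K_j(Z_{\theta i},x). \tag{6.1}$$

We shall need Bousquet's inequality [6]. Let $Y=\sup_g j^{-1}\sum_{i\le j}g(Z_i)$, where the $Z_i$ are independent and identically distributed, and $g$ ranges over a countable class of centered functions bounded by $b$ with variances at most $V$. Then, with probability at least $1-e^{-y}$,

$$Y\le\mathbf EY+\{2y(V+2b\mathbf EY)/j\}^{1/2}+by/(3j).$$

In particular, with that probability,

$$Y\le2\mathbf EY+(2Vy/j)^{1/2}+2by/j. \tag{6.2}$$

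LEMMA 6.1. *Let every $f_\theta$ belong to $\Sigma(\beta,B)$. The following hold with $C=C(m,q,\beta,B)$.*

(a) *For $r\ge1$ and all $x$, $\{\mathbf ED_j(x)^r\}^{1/r}\le C(\sqrt r\,j^{-\gamma}+rj^{-2\gamma})$.*

(b) *If $\mathcal A$ is a fixed family of $K$ sets, each of measure at most $a$, then*

$$\Big\{\mathbf E\max_{A\in\mathcal A}\int_AD_j^3\,d\mu\Big\}^{1/3}\le Cj^{-\gamma}(a^{1/3}+h_j^{q/3}\log2K).$$

PROOF. Both left sides are monotone seminorms of $D_j$. Both right sides are comparable to sums of powers $j^{-p}$ with $p<1$, and such powers are preserved up to constants by averaging over $i\le j$. Also $j^{-1/2}f_\theta\le Bj^{-\gamma}$ and $|\hat f_{\theta j}-f_\theta|\le|\tilde f_{\theta j}-f_\theta|$. Since $\Pi_j$ reproduces polynomials of degree $s$, Taylor's formula bounds the bias of $\tilde f_{\theta j}$ by $Ch_j^\beta\le Cj^{-\gamma}$. It therefore suffices to prove the bounds with $D_j$ replaced by $|\zeta|$, where $\zeta=\tilde f_{\theta j}-\mathbf E\tilde f_{\theta j}$. Write $h=h_j$, and note that $(jh^q)^{-1}\le Cj^{-2\gamma}$.

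(a) The summands in (6.1) are bounded by $Ch^{-q}$ and have variance at most $Ch^{-q}$. Integrating Bernstein's inequality [5] gives the bound.

(b) Let $Y_A=(\int_A|\zeta|^3d\mu)^{1/3}$. By (a), $\mathbf EY_A\le Ca^{1/3}j^{-\gamma}$. By duality, $Y_A$ is the supremum of

$$\frac1j\sum_{i\le j}\{\Pi_jg(Z_{\theta i})-\mathbf E\,\Pi_jg(Z_{\theta i})\}$$

over a countable dense subset of the unit ball of $L_{3/2}(A)$. On each cube $R$, Hölder's inequality gives $|\Pi_jg|\le Ch^{-2q/3}\|g\mathbf 1_R\|_{3/2}$. Since $\sum_R\|g\mathbf 1_R\|_{3/2}^2\le1$, we may take $b=Ch^{-2q/3}$ and $V=Ch^{-q/3}$ in (6.2). Thus, for $y\ge1$,

$$\mathbf P\{Y_A>2\mathbf EY_A+Ch^{q/3}j^{-\gamma}y\}\le e^{-y}.$$

Take the union over $\mathcal A$ and integrate. ∎

**7. The continuous case.** For a given loss matrix, let $\mathcal P(\beta,B,\alpha,M)$ consist of the families of densities on $[0,1]^q$ that lie in $\Sigma(\beta,B)$ and satisfy (2.2). The strategy below uses $\beta$, but not $B$, $\alpha$, $M$ or $N$.

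THEOREM 7.1. *Let $\beta>0$ and $0\le\alpha\le1$, and let $\hat{\mathbf t}$ use the estimators (6.1). There is a constant $C=C(m,n,q,\beta,B,\alpha,M)$ such that the following hold for every family in $\mathcal P(\beta,B,\alpha,M)$ and every $N$.*

(i) *For every fixed sequence of states,*

$$\rho_N\le CN^{-\beta(1+\alpha)/(2\beta+q)}. \tag{7.1}$$

(ii) *If $\alpha\beta<q$, then (7.1) holds against every reactive Nature.*

(iii) *In all cases, (7.1) holds against every reactive Nature with the additional factor $(\log2N)^{(1+\alpha)/2}$.*

PROOF. Since $\gamma(1+\alpha)<1$, the average of $j^{-\gamma(1+\alpha)}$ over $j\le N$ is at most $CN^{-\gamma(1+\alpha)}$. It is therefore enough to bound the individual terms in Theorem 4.1.

(i) By Lemma 6.1(a), there is $u=Cj^{-\gamma}$ with $\mathbf ED_j(x)^3\le u^3$ for all $x$. Hence

$$\mathbf E\,D_j\mathbf 1\{\Gamma<11D_j\}\le u\min\{1,(11u/\Gamma)^2\}.$$

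Integrating and using (2.2), we obtain for every $\xi$

$$\mathbf E\Psi_j(\xi)\le u\int_0^1\mu\{\Gamma(\xi,\cdot)\le11uz^{-1/2}\}\,dz\le2Mu(11u)^\alpha .$$

Now apply (4.4).

For the other two parts we use (4.5) and the following consequence of (2.2), valid for any $u>0$:

$$\Psi_j(\xi)\le Mu(11u)^\alpha+\int D_j\mathbf 1\{D_j>u,\ \Gamma(\xi,\cdot)<11D_j\}\,d\mu . \tag{7.2}$$

(ii) Take $u=j^{-\gamma}$. Choose a set $\Xi$ of at most $(Cj)^m$ priors such that every prior $\xi$ is within $\ell_1$ distance $u$ of some $\xi'\in\Xi$. By (2.1), $|\Gamma(\xi,x)-\Gamma(\xi',x)|\le Bu$. For $i\ge0$ define

$$A_i(\xi')=\{x:\Gamma(\xi',x)\le(22+B)2^iu\}.$$

This set has measure at most $C(2^iu)^\alpha$. If $2^iu<D_j(x)\le2^{i+1}u$ and $\Gamma(\xi,x)<11D_j(x)$, then $x\in A_i(\xi')$. So the integral in (7.2) is, for every $\xi$, at most

$$\sum_{i\ge0}(2^iu)^{-2}\max_{\xi'\in\Xi}\int_{A_i(\xi')}D_j^3\,d\mu . \tag{7.3}$$

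Because $\alpha\beta<q$, we have $h_j^q(\log2|\Xi|)^3\le Cu^\alpha$. Lemma 6.1(b) then bounds the expectation of (7.3) by

$$C\sum_{i\ge0}(2^iu)^{-2}u^3(2^iu)^\alpha\le Cu^{1+\alpha}.$$

Thus $\mathbf E\sup_\xi\Psi_j(\xi)\le Cj^{-\gamma(1+\alpha)}$.

(iii) Take $r=2+\log j$ and $u=C\sqrt r\,j^{-\gamma}$. By Lemma 6.1(a), $C$ can be chosen so that $\mathbf ED_j(x)^r\le(u/e)^r$. Then

$$\mathbf E\,D_j\mathbf 1\{D_j>u\}\le ue^{-r}\le u/j\le Cu^{1+\alpha},$$

and (7.2) gives $\mathbf E\sup_\xi\Psi_j(\xi)\le Cu^{1+\alpha}$. ∎

The lower bound in [1] does not apply to our class, since its margin condition is imposed at one prior only. We use the same method, that of Assouad, with densities that satisfy (2.2) at all priors.

THEOREM 7.2. *Consider two states, two actions and zero-one loss. Let $0\le\alpha\le1$, $\beta>0$ and $B>1$, and suppose that $\alpha\beta\le q$ or $\alpha=1$. There are $M_0,c>0$, depending only on $q,\alpha,\beta,B$, with the following property. For every $M\ge M_0$, every $N$ and every strategy, some family in $\mathcal P(\beta,B,\alpha,M)$ and some fixed sequence of states give*

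$$\rho_N\ge cN^{-\beta(1+\alpha)/(2\beta+q)}.$$

PROOF. Translate the cube to $[-\frac12,\frac12]^q$. Let $h=1/\lceil C_0N^{1/(2\beta+q)}\rceil$ with $C_0$ a large constant, and let $\epsilon=h^\beta$. Fix a smooth function $\psi_0$ with compact support in $(-\frac12,\frac12)^q$, with integral zero, and with $\psi_0\ge1$ near the origin. Let $b>0$ be a small constant.

We shall choose an odd function $G$ and non-overlapping cubes of side $h$ with centers $z_i$. For signs $\tau_i=\pm1$ put

$$\psi_i(x)=b\psi_0((x-z_i)/h),\qquad G_\tau=G+\epsilon\sum_i\tau_i\psi_i .$$

The choice will have three properties:

(P1) $G_\tau\in\Sigma(\beta,C)$.

(P2) $\mu\{|G_\tau-a|\le u\}\le Cu^\alpha$ for all real $a$ and all $u>0$.

(P3) The sets $A_i=\{\psi_i\ge b,\ |G|\le b\epsilon/2\}$ have total measure at least $c\epsilon^\alpha$.

The sum $\epsilon\sum_i\tau_i\psi_i$ lies in $\Sigma(\beta,C)$ by scaling, so (P1) need only be checked for $G$.

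*Case 1: $\alpha=0$.* Take $G=0$ and tile the whole space with cubes. All three properties are immediate.

*Case 2: $\alpha=1$ and $\beta>1$.* Take $G(x)=x_1$ and tile the slab $|x_1|\le h/2$. For small $b$ we have $\partial_1G_\tau\ge\frac12$, which gives (P2). Each $A_i$ has measure at least $c\epsilon h^{q-1}$, which gives (P3).

*Case 3: all remaining parameters.* Put $\ell=1$ if $\alpha=1$, and $\ell=q$ otherwise. Then $\kappa=\ell/\alpha\ge\max(1,\beta)$. Define

$$\omega(y)=c_\kappa\int_0^y\operatorname{sgn}(\cos\tfrac{\pi z}2)\,|\cos\tfrac{\pi z}2|^{\kappa-1}dz,$$

with $c_\kappa$ chosen so that $\omega(1)=1$. This function is odd, has period $4$, vanishes at the even integers, and is monotone between consecutive odd integers. It is Hölder of order $\beta$, because $\kappa\ge\beta$. Between odd integers it satisfies

$$|\omega'|\ge c(1-|\omega|)^{1-1/\kappa}. \tag{7.4}$$

Since $\epsilon^{1/\kappa}\ge h$, there is an integer $J\ge0$ for which $w=(4J+1)h$ lies between $\epsilon^{1/\kappa}/5$ and $\epsilon^{1/\kappa}$. For large $C_0$ we have $w<\frac12$. Put

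$$G_0(y)=\begin{cases}\epsilon\,\omega(y/h),&|y|\le w,\\ \operatorname{sgn}(y)\{\epsilon+(|y|-w)^\kappa\},&|y|>w,\end{cases}\qquad G(x)=\sum_{p\le\ell}G_0(x_p).$$

The pieces of $G_0$ agree at $\pm w$, where their derivatives of orders $1,\dots,s$ vanish. This gives (P1).

Choose the cubes whose centers have their first $\ell$ coordinates in $\{2ih:|i|\le2J\}$, tiling in the remaining coordinates. Their total volume is $w^\ell$, which is of order $\epsilon^\alpha$. On each cube $G(z_i)=0$ and $|\nabla G|\le C\epsilon/h$. So $A_i$ fills a fixed fraction of its cube, which gives (P3).

It remains to check (P2). By (7.4), each of the $4J+1$ monotone pieces of $G_0$ in $[-w,w]$ contributes at most $Ch\epsilon^{-1/\kappa}(\epsilon-|t|)^{1/\kappa-1}$ to the density of $G_0$ at a point $t\in(-\epsilon,\epsilon)$. Adding the two outer pieces, we see that $G_0$ of a uniform variable has density at most

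$$C\{|t-\epsilon|^{1/\kappa-1}+|t+\epsilon|^{1/\kappa-1}\}.$$

For $a_1,a_2>0$ with $a_1+a_2<1$, the convolution of $|t|^{a_1-1}$ and $|t|^{a_2-1}$ is a constant times $|t|^{a_1+a_2-1}$. If $\ell>1$, then $\ell/\kappa=\alpha<1$, so this identity applies repeatedly. For either value of $\ell$, the density of $G$ is thus at most $C$ times a sum of $2^\ell$ translates of $|t|^{\alpha-1}$. This proves (P2) outside the cubes, where $G_\tau=G$.

On each cube, $\partial_1G$ has constant sign and modulus at least $c\epsilon/h$. For small $b$ the same is true of $\partial_1G_\tau$. So $\{|G_\tau-a|\le u\}$ occupies a fraction at most $\min(1,Cu/\epsilon)\le C(u/\epsilon)^\alpha$ of each cube. The cubes have total volume at most $\epsilon^\alpha$, and (P2) follows.

*The lower bound.* In all three cases $\int G_\tau\,d\mu=0$. Put

$$f_1=1+c_0G_\tau,\qquad f_2=1-c_0G_\tau .$$

By (P1), for a small constant $c_0$ these are densities in $\Sigma(\beta,B)$, bounded below by $\frac12$. Since $\Gamma(\xi,\cdot)=|\xi_1-\xi_2+c_0G_\tau|$, property (P2) gives (2.2) with some constant $M_0$.

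Let the $\tau_i$ be independent fair signs. Independently of them, let the states be independent with law $\pi=(\frac12,\frac12)$. Changing one sign changes the law of the first $N$ pairs $(\theta_k,X_k)$ by a Kullback–Leibler divergence of at most $Cb^2N\epsilon^2h^q$. This is at most $\frac12$ for small $b$, so by Pinsker's inequality the total variation distance is at most $\frac12$.

For $x\in A_i$, the difference $v_2(\pi,x)-v_1(\pi,x)=c_0G_\tau(x)$ has the sign of $\tau_i$ and modulus at least $c_0b\epsilon/2$. At such a point, $t_k(x)$ therefore gives the wrong action an expected mass of at least $\frac14$. Since $\theta_k$ is independent of $(t_k,\tau)$, property (P3) gives

$$\mathbf E\{W_N-\phi(\pi)\}\ge c\epsilon^{1+\alpha}.$$

For each $\tau$, concavity gives $\mathbf E\phi(p_N)\le\phi(\pi)$. Hence some $\tau$ and some fixed sequence of states have $\rho_N\ge c\epsilon^{1+\alpha}$. ∎

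**8. Final remarks.** The proof of Theorem 7.2 uses independent and identically distributed states. So, in its range of parameters, arbitrary sequences have the same minimax order of regret as such states. When $\alpha\beta<q$, a reactive Nature has this order too.

Theorem 4.1 fails for the rule that is Bayes against the unweighted distribution $p_{k-1}$. Take zero-one loss and the densities $1\pm x$ on $[-\frac12,\frac12]$, and use the fixed estimates $1\pm(1+\epsilon)x$, where $0<\epsilon\le1$. Here (2.2) holds with $\alpha=1$, and $D_j\le2\epsilon+6j^{-1/2}$. So $\hat{\mathbf t}$ has regret $O(\epsilon^2+N^{-1}\log N)$.

The unweighted rule chooses action 1 when $x>-c_k/(1+\epsilon)$, where $c_k=p_{k-1,1}-p_{k-1,2}$. For $\epsilon=0$ its regret is nonnegative, because its risk in game $k$ is at least $k\phi(p_k)-(k-1)\phi(p_{k-1})$. Now let $N$ be a multiple of 4, and let Nature alternate for $N/2$ games and then play state 1. In the first half, $\epsilon$ changes the total risk by $O(\epsilon\log N)$. In the second half it raises the risk in game $k$ by at least $c_k\epsilon/4$, and $c_k\ge\frac13$ in the last $N/4$ games. The regret is therefore at least $\epsilon/48-O(\epsilon N^{-1}\log N)$. With equal weights the error of estimation enters at first order, and with the weights of Section 3 it enters at second order.

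Two questions remain. We do not know whether the logarithm in Theorem 7.1(iii) is needed when $\alpha\beta\ge q$. Nor do we claim that (7.1) is optimal when $\alpha<1$ and $\alpha\beta>q$.
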